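# Jointly Optimal Birth and Death Proposals for Variable Dimension Models with Exchangeable Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which component a reversible jump algorithm should try to delete. It considers models with exchangeable components and moves that add or remove one component while keeping the others fixed. Under uniform deletion, the conditional posterior is known to be an optimal birth proposal. The resulting acceptance rate between sizes $m$ and $m+1$ can nevertheless be $m+1$ times smaller than the best possible, even in a normal regression. Optimizing the two proposals in turn gives a recursion that does not depend on the prior for $m$. For every posterior, its $k$th step attains at least the fraction $1-\sqrt{1-(m+1)^{-1/k}}\ge (m+1)^{-1/k}/2$ of the maximal acceptance rate. The exponent is exact: over posteriors that may vanish on some states, no rule that inspects only states reachable in $k$ moves through the support can guarantee a fraction above $15k(m+1)^{-1/k}$. Under a uniform contraction condition on the within-model updates, the guarantees extend to asymptotic variances of all square integrable, label invariant functions.

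**Keywords:** Bayes, reversible jump, optimal MCMC, birth and death moves, mixtures, Sinkhorn algorithm, local algorithms.

## 1 Introduction

A birth and death step in reversible jump MCMC (Green (1995)) has two ingredients: a distribution for the component to be added and a rule for selecting the component to be removed. Norets (2019) solves the design problem for the first. When the last component is the one removed, its posterior conditional on the remaining components maximizes the expected acceptance rate, whatever the prior odds of the two models. In the application to mixtures, that paper relabels the components at random before a death move, so the candidate for removal is chosen uniformly.

Exchangeability makes the second ingredient a choice as well, and the two choices interact. A different deletion rule changes the optimal birth proposal, which in turn changes the optimal deletion rule. The present paper asks how much uniform deletion loses, and how much information about the posterior is needed to recover the loss.

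The answer is expressed through a recursion that optimizes the two proposals alternately. Its first step is the algorithm of Norets (2019). This step can lose a factor of $m+1$ in the acceptance rate between sizes $m$ and $m+1$, but never more. The second step keeps the same birth proposal and deletes a component with probability inversely proportional to its conditional posterior odds. It loses at most $2\sqrt{m+1}$. In general, the $k$th step loses at most $2(m+1)^{1/k}$, and $\varepsilon^{-2}\log(m+1)$ steps lose at most a fraction $\varepsilon$. These bounds hold for every exchangeable posterior and every prior on $m$. They do not involve the sample size or the dimension of a component.

The $k$th step uses the posterior only at states that can be reached by at most $k$ births and deaths through its support. The second main result is that every rule restricted to this information loses a factor of at least $(m+1)^{1/k}/(15k)$ on some posterior. Thus, for each fixed $k$, the recursion has the best possible order in $m$, and no rule of bounded depth is within a constant factor of optimal uniformly in $m$. The posteriors that establish this are finitely supported.

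The recursion is an instance of Sinkhorn's algorithm, and the existence of an optimal pair of proposals is essentially known from work on bipartite graphs. The new results are the guarantee at finite depth, the matching impossibility theorem, and their implications for MCMC. Section 3.2 describes what is borrowed.

Section 2 sets up the problem and Section 3 introduces the recursion. The main theorems are stated in Section 4. Section 5 gives a regression example in which the first step loses the whole factor $m+1$ and the second is asymptotically optimal. Proofs are collected in the appendix.

## 2 Model description

The parameter consists of an integer $m\geq1$ and components $\theta_{1m}=(\theta_1,\ldots,\theta_m)\in\Theta^m$, where $\Theta$ carries a $\sigma$-finite measure $\lambda$. Given data $Y$, the posterior density with respect to $\lambda^m$ is

$$f_m(\theta_{1m})\propto p(Y|m,\theta_{1m})\,\Pi(\theta_{1m}|m)\,\Pi(m).$$

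The only assumption is that $f_m$ is invariant to permutations of the components. This covers mixtures of densities, mixtures of experts, and regressions on a selected set of basis functions. Parameters shared by all components are not changed by the moves below. They add one variable of integration and are suppressed.

### 2.1 Birth and Death Moves

Fix $m$ and put $D=m+1$. A state of the smaller model is denoted by $x\in\Theta^m$, and a state of the larger one by $y=(x,z)$ with $z\in\Theta$. The vector $y$ without its $j$th component is $y_{-j}$.

The sampler attempts a birth or a death, each with probability $1/2$. A birth draws $z$ from a density $b(z|x)$, symmetric in $x$, and inserts it at a uniformly chosen position. A death removes component $j$ with probability $d(j|y)$, where these probabilities are permuted along with the components. Write $d(x,z)$ for the probability of removing $z$ from $(x,z)$. Births are accepted with probability $\min\{1,\alpha\}$ and deaths with probability $\min\{1,1/\alpha\}$, where

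$$\alpha(x,z)=\frac{D f_{m+1}(x,z)\,d(x,z)}{f_m(x)\,b(z|x)}.$$

The criterion of interest is

$$A(b,d)=\int\min\{f_m b,\;Df_{m+1}d\}\,d\lambda^{m+1}. \tag{1}$$

In stationarity, births from size $m$ are accepted at rate $A/\Pi(m|Y)$ and deaths from size $m+1$ at rate $A/\Pi(m+1|Y)$.

Call a function $g(x,z)\ge0$ that is symmetric in $x$ an *edge function*. Its two marginals are

$$g^-(x)=\int g(x,z)\,d\lambda(z),\qquad g^+(y)=\frac1D\sum_{j=1}^{D}g(y_{-j},y_j).$$

For symmetric nonnegative $h$, we have $\int h(x)g=\int hg^-$ and $\int h(y)g=\int hg^+$. Dominating measures are omitted from here on, and relations between densities hold almost everywhere.

A *flow* is an edge function $\phi$ with $\phi^-\le f_m$ and $\phi^+\le f_{m+1}$. The benchmark is

$$A^\star=\sup\Big\{\int\phi:\ \phi\text{ is a flow}\Big\},$$

which is assumed positive. The integrand in (1) is a flow. The marginal constraints only express stationarity, so they also bind multiple-try, delayed rejection, and nonreversible kernels that add one component and keep the others fixed.

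Flows vanish outside $E=\{(x,z):f_m(x)f_{m+1}(x,z)>0\}$. Let $g_0=f_{m+1}1_E$. States with $g_0^-(x)=0$ or $g_0^+(y)=0$ carry no flow. In constructing proposals between sizes $m$ and $m+1$, they are discarded by setting $f_m$ or $f_{m+1}$ to zero there.

## 3 Recursive Birth and Death Proposals

Fix $d$ and let $g=Df_{m+1}d\,1_E$. For every $b$,

$$A(b,d)\le\int\min\{f_m,g^-\},$$

with equality when $b=g/g^-$ wherever $g^->0$. For uniform $d$, this is Theorem 1 of Norets (2019) in integrated form. Symmetrically, fix $b$ and let $g=f_mb\,1_E$. Then $A(b,d)\le\int\min\{f_{m+1},g^+\}$, with equality when $d=g/(Dg^+)$ wherever $g^+>0$.

Alternating these two best responses from uniform deletion gives

$$g_k=\frac{g_{k-1}}{w_k}\ \text{ on }E,\qquad
w_k=\begin{cases}g_{k-1}^-(x)/f_m(x),&k\text{ odd},\\ g_{k-1}^+(y)/f_{m+1}(y),&k\text{ even},\end{cases}\tag{2}$$

with $g_k=0$ outside $E$. By induction, each $g_k$ is integrable, and positive and finite on $E$. It satisfies $g_k^-=f_m$ for odd $k$, and $g_k^+=f_{m+1}$ for even $k\geq2$.

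The *pair of depth $k$* is obtained from $g_{k-1}$ and $g_k$. The one with odd index is $f_mb$, and the one with even index is $Df_{m+1}d$. For $k=1$, deletion is uniform and proposals outside $E$ are rejected. The value of (1) for this pair is

$$A_k=\int\min\{g_{k-1},g_k\}=\begin{cases}\int f_m\min\{1,w_k\},&k\text{ odd},\\ \int f_{m+1}\min\{1,w_k\},&k\text{ even}.\end{cases}\tag{3}$$

Since each step is a best response, $A_1\le A_2\le\cdots\le A^\star$. Multiplying $f_m$ and $f_{m+1}$ by positive constants does not change the proposals. Hence they depend neither on $\Pi(m)$ nor on the normalizing constant of the posterior.

### 3.1 Choice of the Component to Delete

The function

$$c(x)=w_1(x)=\frac{\int f_{m+1}(x,z)\,d\lambda(z)}{f_m(x)}$$

gives the posterior odds of one more component conditional on $x$. At depth one, the birth proposal $b_1$ is the conditional posterior and $\alpha=c(x)$. At depth two, the birth proposal is unchanged and

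$$d(j|y)\propto\frac1{c(y_{-j})},\qquad \alpha=\Big(\frac1D\sum_{j=1}^D\frac1{c(y_{-j})}\Big)^{-1}, \tag{4}$$

where $1/c(y_{-j})=0$ if $f_m(y_{-j})=0$. The conditional odds of a randomly chosen component are thus replaced by their harmonic mean over all components.

In practice $b_1$ is replaced by an approximation $q$, such as the Laplace approximation in Norets (2019). The best response to $q$ is

$$d(j|y)\propto f_m(y_{-j})\,q(y_j|y_{-j}).$$

It requires no integration, although $q$ must be evaluated $m+1$ times. Its acceptance rate is never below that of uniform deletion with the same $q$. If $q\ge b_1/L$ for some $L\ge1$, it attains $\int\min\{f_{m+1},(f_mq)^+\}\ge A_2/L$. Depths above two require nested integrals.

### 3.2 Previous Literature

Nonuniform deletion is an old idea. Geyer & Møller (1994) allow arbitrary death probabilities, and the best response to $q$ is proportional to the death rates that the continuous time sampler of Stephens (2000) would use with birth density $q$. Zanella (2020) and Gagnon (2021) inform proposals by the posterior at neighboring states or models. Jiao et al. (2026) characterize optimal chains for two models when one has no parameters. Sasli et al. (2026) discuss optimal births at fixed selection probabilities. To my knowledge, the statistical literature has no bound comparing an informed deletion rule with the best pair of proposals.

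Recursion (2) is the algorithm of Sinkhorn (1964), also known as proportional response (Wu & Zhang (2007)). Building on the density decomposition of Fujishige (1980), Chan & Xue (2024) show that on a finite bipartite graph one pair of allocations solves the maximum matching problem for all rescalings of the two sides. Chan (2026) extends this to closed relations between Polish spaces. Proposition 1 below is their result in the present setting.

When both marginals can be matched exactly, a telescoping relative entropy argument gives an error of order $\sqrt{\log\Delta/k}$ for Sinkhorn's algorithm, where $\Delta$ is a degree bound (Chakrabarty & Khanna (2018)). Here exact matching is generally impossible even after normalization. Moreover, $A^\star$ can be an arbitrarily small part of the mass on both sides, so an additive error bound says little. Convergence without exact matching is studied by Baradat & Ventre (2024) and Wang (2026), and rates for proportional response by Birnbaum et al. (2011) and Chan & Xue (2024). The constants in these rates depend on the size of the graph or on other features of the instance. Theorem 1 gives a relative error that depends on $m$ and $k$ only. Its proof weights the entropy argument by the optimal flow, which turns out to control the odd and even steps simultaneously.

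Other local algorithms approximate maximum matchings in logarithmically many rounds; see Agrawal et al. (2018), Łącki et al. (2025), and Cohen & Roghani (2026). They are designed for given capacities, which here means given prior odds. The lower bound in Theorem 2 adapts the cluster trees of Kuhn et al. (2016); see also Coupette & Lenzen (2021). Two changes are needed. The tree is arranged so that the degree on one side gives exactly the exponent $1/k$. The graph must also be realized by sets of components whose values reveal nothing to the sampler.

## 4 Algorithm Optimality

The benchmark is attained by a single pair of proposals.

**Proposition 1** (cf. Chan & Xue (2024), Chan (2026)). *There is a pair $(b^\star,d^\star)$ with $A(b^\star,d^\star)=A^\star$ simultaneously for all priors on the number of components that are positive at $m$ and $m+1$.*

This pair solves a global optimization problem over the posterior. The first theorem shows how quickly the recursion approaches its performance.

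**Theorem 1.** *For every exchangeable posterior and all $m,k\ge1$,*

$$\frac{A_k}{A^\star}\ \ge\ 1-\sqrt{1-(m+1)^{-1/k}}\ \ge\ \max\Big\{\frac12(m+1)^{-1/k},\ 1-\sqrt{\frac{\log(m+1)}{k}}\Big\}.$$

*Moreover, $A_1\ge A^\star/(m+1)$.*

The proof is in Appendix A.2. In particular, $A_k\uparrow A^\star$, and any depth $k\ge\log_2(m+1)$ secures more than 29 percent of $A^\star$.

One may ask whether a different use of the same information could do better. To formalize this, let $\Theta$ be finite, let $\lambda$ be the counting measure, and consider posteriors supported on sets of $m$ or $m+1$ distinct components. The *graph* of such a posterior has the sets of positive mass as vertices and inclusions as edges.

A *rule of depth $k$* assigns a flow $\phi_f$ to each such posterior $f$. Its value on an edge must be determined by that edge, the vertices within graph distance $k$ of either endpoint, their posterior masses, and the posterior distribution of the number of components. The rule may depend on the values of the components in any way, and it need not be of Metropolis-Hastings form. By induction in (2), $w_j$ at a vertex is determined by the posterior within distance $j$ of it. Hence $\min\{g_{k-1},g_k\}$ is a rule of depth $k$.

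**Theorem 2.** *For all $m,k\ge1$ there is a finite $\Theta$ with the following property. For every rule of depth $k$ on $\Theta$, there is an exchangeable posterior $f$ with $A^\star>0$ and*

$$\int\phi_f\ \le\ 15k\,(m+1)^{-1/k}A^\star .$$

The proof is in Appendix A.3. For fixed $k$, the two theorems show that the best guarantee available at depth $k$ has exact order $m^{-1/k}$. The depth needed to guarantee a fixed fraction of $A^\star$ lies between orders $\log m/\log\log m$ and $\log m$. Distance in Theorem 2 is measured through states of positive mass. The theorem does not cover rules that search through states of zero mass, or rules designed for one particular family of models.

Next, consider asymptotic variances. Regard the state as an unordered configuration, so that all functions are label invariant. Let $\|\cdot\|$ be the norm in $L^2$ of the posterior and let $\bar h=E(h|m,Y)$. Let $W$ be a reversible kernel that does not change $m$ and satisfies

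$$\|Wh-\bar h\|\le r\|h-\bar h\|\quad\text{for all }h\in L^2 \tag{5}$$

with some $r<1$. Exact sampling given $m$ corresponds to $r=0$. Repeating $W$ $l$ times replaces $r$ by $r^l$.

Let $K$ be the birth and death kernel defined by a pair $(b,d)$ for each $m$, and let $K'$ be defined by any other pairs. For a reversible kernel $P$ and a centered $g\in L^2$, write $v(g,P)\in[0,\infty]$ for the limit of $n^{-1}\operatorname{var}\sum_{i=1}^ng(X_i)$ along the stationary chain.

**Theorem 3.** *Suppose that (5) holds and that the pairs defining $K$ satisfy $A(b,d)\ge\kappa A^\star$ for every $m$, where $0<\kappa\le1$. Then, for every $K'$ and every centered $g\in L^2$,*

$$v(g,WKW)+\|g\|^2\ \le\ \frac1\kappa\Big(1+\frac{\sqrt8\,r}{\sqrt{1-r^2}}\Big)^2\Big(v(g,WK'W)+\|g\|^2\Big).$$

By Theorem 1, using depth $\lceil\varepsilon^{-2}\log(m+1)\rceil$ at size $m$ gives $\kappa=1-\varepsilon$. If the number of components is at most $M$, a fixed depth $k$ gives $\kappa=M^{-1/k}/2$. When $r=0$, the pairs from Proposition 1 minimize the asymptotic variance of every function.

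Conversely, a loss in acceptance cannot be repaired by within-model updates. If $g$ is the centered indicator of having at most $m$ components, then

$$v(g,WKW)+\|g\|^2\ge\frac{4\|g\|^4}{A(b,d)}. \tag{6}$$

Equality holds when $r=0$ and the posterior is supported on sizes $m$ and $m+1$, as it is in Theorem 2. Theorem 3 and (6) are proved in Appendix A.4.

## 5 Simple Illustration in Normal Regression

The loss from uniform deletion is not confined to artificial posteriors. Let $\psi_1,\ldots,\psi_N\in\mathbb R^n$ be orthogonal regressors with $\psi_l'\psi_l=n$. A component $\theta_j=(l_j,\beta_j)$ consists of an index and a coefficient, and

$$Y|m,\theta_{1m}\sim N\Big(\sum_{j=1}^m\beta_j\psi_{l_j},\,I_n\Big).$$

Under the prior, $\Pi(m)>0$ for $m=1,\ldots,N$, the indices are drawn uniformly without replacement, and the coefficients are independent standard normal. Define

$$B_l=(1+n)^{-1/2}\exp\Big\{\frac{(\psi_l'Y)^2}{2(1+n)}\Big\}.$$

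The posterior of the index set $S$, and the conditional odds for $|S|=m$, are

$$\Pi(S|Y)\propto\Pi(|S|)\binom N{|S|}^{-1}\prod_{l\in S}B_l,\qquad c(S)=\frac{\Pi(m+1)}{\Pi(m)(N-m)}\sum_{l\notin S}B_l. \tag{7}$$

The optimal birth under uniform deletion selects $l\notin S$ with probability proportional to $B_l$ and draws its coefficient from $N(\psi_l'Y/(1+n),1/(1+n))$. Rule (4) removes $l$ from the current set $S$ with probability proportional to $1/(B_l+\sum_{i\notin S}B_i)$.

**Proposition 2.** *Fix $N$, the prior, and a true coefficient vector with exactly $m$ nonzero entries, where $1\le m<N$. As $n\to\infty$, the moves between sizes $m$ and $m+1$ satisfy*

$$A_1/A^\star\to\frac1{m+1},\qquad A_2/A^\star\to1$$

*in probability.*

The proof is in Appendix A.5. A typical state of size $m+1$ contains the $m$ true regressors and one superfluous regressor. Only the latter can be removed, and uniform deletion finds it once in $m+1$ attempts. Since $A_1$ is the maximum over all birth proposals under uniform deletion, no birth proposal can compensate.

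## 6 Conclusion

The conditional posterior proposal is the first of a sequence of best responses. For exchangeable models, the $k$th member is within a factor $2(m+1)^{1/k}$ of the maximal acceptance rate, and no rule of the same depth has a better worst case exponent. The second member is the one of immediate practical interest, because it reuses the computations of the first and can be combined with an approximate birth proposal.

The results concern efficiency per iteration. Whether evaluating $m+1$ proposals pays off in computing time for mixtures of experts is not examined here. The factor of order $k$ between Theorems 1 and 2 also remains open.

## A Appendix. Proofs and Auxiliary Results

### A.1 Proof of Proposition 1

A direct proof is included because $E$ is not assumed closed and because its construction is needed for Theorem 1. The exponential criterion follows Chan (2026).

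The deletion rules that vanish outside $E$ and sum to one on $\{f_{m+1}>0\}$ form a nonempty, closed, bounded, convex subset of $L^2(g_0\,d\lambda^{m+1})$. On this set define

$$\rho_d=\frac{(Dg_0d)^-}{f_m},\qquad J(d)=\int f_m e^{-\rho_d}.$$

The functional $J$ is convex, and it is continuous because $|J(d)-J(d')|\le D\int g_0|d-d'|$. It therefore has a minimizer $d^\star$. Put

$$\rho=\rho_{d^\star},\qquad g^\star=Dg_0d^\star,\qquad \sigma(y)=\min\{\rho(y_{-j}):f_m(y_{-j})>0\}.$$

Differentiating $J$ along segments that start at $d^\star$ shows that $d^\star$ maximizes

$$\int f_{m+1}(y)\sum_je^{-\rho(y_{-j})}d(j|y).$$

Comparison with the rule that is uniform on the minimizers of $\rho(y_{-j})$ shows that $d^\star$ is supported on those minimizers. Thus

$$\sigma(y)\le\rho(x)\ \text{ on }E,\qquad \sigma(y)=\rho(x)\ \text{ where }g^\star>0, \tag{8}$$

and

$$(g^\star)^-=\rho f_m,\qquad (g^\star)^+=f_{m+1},\qquad g^\star\le Dg_0. \tag{9}$$

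The function $\rho$ is finite because $g^\star$ is integrable. Also, $\int_{\{\sigma=0\}}f_{m+1}=\int_{\{\rho=0\}}g^\star=0$, so $\sigma$ and $\rho$ are positive on $E$.

Let $b^\star=g^\star/(\rho f_m)$. The flow of $(b^\star,d^\star)$ is $\phi^\star=g^\star\min\{1,1/\rho\}$. By (8) and (9),

$$(\phi^\star)^-=f_m\min\{\rho,1\},\qquad(\phi^\star)^+=f_{m+1}\min\{1,1/\sigma\}. \tag{10}$$

By (8), every point of $E$ satisfies $\rho(x)\ge1$ or $\sigma(y)<1$, and exactly one of these holds where $g^\star>0$. Hence, for every flow $\phi$,

$$\int\phi\le\int_{\{\rho\ge1\}}f_m+\int_{\{\sigma<1\}}f_{m+1}=\int\phi^\star .$$

This proves $A(b^\star,d^\star)=A^\star$. A change of the prior on $m$ multiplies $\rho$ and $\sigma$ by a common constant and preserves (8) and (9) for the same pair. The pair therefore remains optimal. $\square$

### A.2 Proof of Theorem 1

Every flow satisfies $\phi\le Dg_0$, so $\phi^-/D\le\min\{f_m,g_0^-\}$. Together with (3), this gives $A_1\ge A^\star/D$.

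For the main bound, let $\mathbb E$ denote expectation under the probability density $\phi^\star/A^\star$. Define

$$Z_j=\begin{cases}w_j(x)/\rho(x),&j\text{ odd},\\ w_j(y)\,\sigma(y),&j\text{ even}.\end{cases}$$

We use the following consequence of (8) and (10). For every edge function $g$ supported on $E$,

$$g^+\le f_{m+1}\ \Longrightarrow\ \int g\min\{1,1/\rho\}\le\int g\min\{1,1/\sigma\}\le A^\star, \tag{11}$$

$$g^-\le f_m\ \Longrightarrow\ \int g\min\{\sigma,1\}\le\int g\min\{\rho,1\}\le A^\star. \tag{12}$$

*Step 1: $\mathbb EZ_j\le1$.* For odd $j$, (10) and (2) give

$$A^\star\,\mathbb EZ_j=\int f_m\min\{\rho,1\}\frac{w_j}{\rho}=\int g_{j-1}\min\{1,1/\rho\},$$

and (11) applies. For even $j$,

$$A^\star\,\mathbb EZ_j=\int f_{m+1}\min\{1,1/\sigma\}\,\sigma w_j=\int g_{j-1}\min\{\sigma,1\},$$

and (12) applies.

*Step 2: some $j\le k$ has $\mathbb E\log Z_j\ge-(\log D)/k$.* On $\{g^\star>0\}$, let $Q=g_k/g^\star$ if $k$ is even and $Q=\rho g_k/g^\star$ if $k$ is odd. In the first case $A^\star\mathbb EQ\le\int g_k\min\{1,1/\rho\}$. In the second, $A^\star\mathbb EQ\le\int g_k\min\{\rho,1\}$. So $\mathbb EQ\le1$ by (11) and (12).

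Since $\prod_{j\le k}w_j=g_0/g_k$, and $\sigma=\rho$ on $\{g^\star>0\}$,

$$Q\prod_{j=1}^kZ_j=\frac{g_0}{g^\star}\ge\frac1D .$$

The logarithms of all the factors on the left have integrable positive parts, and their sum is bounded below. They are therefore integrable. Jensen's inequality gives $\mathbb E\log Q\le0$, and so $\sum_{j\le k}\mathbb E\log Z_j\ge-\log D$.

*Step 3.* Take $j$ from Step 2 and let $a=\mathbb E\min\{1,Z_j\}$. For positive $s$ and $t$, we have $\min\{1,st\}\ge\min\{1,s\}\min\{1,t\}$. Apply this to $w_j=\rho Z_j$ for odd $j$, or to $w_j=Z_j/\sigma$ for even $j$. By (3) and (10),

$$A_k\ge A_j\ge aA^\star .$$

By Step 1, $\mathbb E\max\{1,Z_j\}\le2-a$. As in Bretagnolle & Huber (1979), the Jensen and Cauchy-Schwarz inequalities yield

$$D^{-1/k}\le e^{\mathbb E\log Z_j}\le\big(\mathbb E\sqrt{Z_j}\big)^2\le\mathbb E\min\{1,Z_j\}\;\mathbb E\max\{1,Z_j\}\le a(2-a).$$

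Thus $a\ge1-\sqrt{1-D^{-1/k}}$. The remaining inequality follows from $1-\sqrt{1-u}\ge u/2$ and $1-D^{-1/k}\le(\log D)/k$. $\square$

### A.3 Proof of Theorem 2

The claim is trivial if $D^{1/k}\le15k$. Otherwise, let $\tau=\lfloor(D/2)^{1/k}\rfloor$, so that $\tau\ge D^{1/k}/3>5k$.

We construct two graphs with distinguished edges that look alike at depth $k$. In the first graph, $\tau$ such edges meet at a vertex, which limits the flow they can receive. In the second, they form a large matching and the other edges can carry little flow. Below, a *cover* of a graph is a graph mapped onto it so that the neighbors of each vertex correspond bijectively to the neighbors of its image.

**Step 1. Two cluster trees.** The graphs are bipartite, with an even side and an odd side. The integers $0,\ldots,k$ are called *slots*, and each side owns the slots of its parity. The side that owns slot $k$ is called *large* and will consist of sets of size $m+1$. The other side is *small*.

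Vertices are grouped into clusters, which are arranged in a tree with two adjacent roots. Every other cluster $C$ has a parent and an *entry index* $p\in\{1,\ldots,k+1\}$, and lies on the side with the parity of $p$. Each vertex of $C$ has $\tau^p$ neighbors in the parent. These occupy slot $p$ if $p\le k$. For every other slot $i$ of its side, $C$ has a *standard child* with entry index $i+1$, in which each vertex of $C$ has $\tau^i$ neighbors.

The root $R_0$ is on the even side and the root $R_1$ is on the odd side. Slot 0 of each vertex of $R_0$ holds one neighbor in $R_1$. Slot 1 of each vertex of $R_1$ is filled as follows:

- In $\mathcal G_1$, it holds $\tau$ neighbors in $R_0$.
- In $\mathcal G_2$, it holds one neighbor in $R_0$ and $\tau-1$ neighbors in a child with entry index 2.

All other slots of the roots lead to standard children. Edges between $R_0$ and $R_1$ are called *root edges*. Entry index $k+1$ occurs only on the small side. Hence every large vertex has degree at most

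$$\tau^k+\tau^{k-2}+\cdots\le\tfrac43\tau^k\le D .$$

Each cluster has at most $k$ children. Counting edges shows that a child has at most $1/\tau$ times as many vertices as its parent.

**Step 2. The roots look alike.** For $t\le0$, let the view $V_t$ of a vertex be its side. For $t\ge1$, let it be the side together with the multiset of views $V_{t-1}$ of its neighbors. Views are constant on clusters, and $V_t$ determines $V_{t-1}$.

The tree below a non-root cluster depends only on its entry index. Induction on $t$ therefore gives:

$(*)$ The view $V_t$ of a non-root cluster is a function, the same for both graphs, of its entry index and the view $V_{t-1}$ of its parent.

Indeed, $V_t(C)$ consists of copies of the parent's $V_{t-1}$ and of the children's $V_{t-1}$. By induction, the latter are determined by $p$ and $V_{t-2}(C)$. In turn, $V_{t-2}(C)$ is determined by $p$ and the parent's $V_{t-3}$.

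Declare all clusters $t$-regular for $t\le0$. For $1\le t\le k$, a cluster is *$t$-regular* if it is a root, or if its entry index is at most $k+1-t$ and its parent is $(t-1)$-regular. A $t$-regular cluster is also $(t-1)$-regular.

We claim that all $t$-regular clusters on a given side, in either graph, have the same $V_t$. This is clear for $t\le0$. For $1\le t\le k$, a vertex of a $t$-regular cluster $C$ has exactly $\tau^i$ neighbors in each slot $i$ of its side, and no others. There are two cases.

- If $i\le k+1-t$, these neighbors belong to the parent, to a root, or to a child with entry index $i+1\le k+1-(t-1)$. All such clusters are $(t-1)$-regular, so their common $V_{t-1}$ is given by the induction hypothesis.
- If $i>k+1-t$, then $i\ge2$ and $i$ is not the entry index of $C$. The slot leads to a standard child. By $(*)$, its $V_{t-1}$ depends only on $i$ and $V_{t-2}(C)$, which is common by the induction hypothesis.

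This proves the claim. In particular, $R_0$ has the same $V_k$ in both graphs, and so does $R_1$.

Delete the clusters at distance more than $k$ from both roots, which does not affect these views. Take $|R_1|$ to be a sufficiently large power of $\tau$. Adjacent clusters can then be joined by disjoint complete bipartite graphs with the required degrees.

Every finite graph has a finite cover of arbitrarily large girth. This standard fact follows from residual finiteness of free groups; see also Coupette & Lenzen (2021). We may thus assume that $\mathcal G_1$ and $\mathcal G_2$ are finite with girth greater than $2k+2$.

The vertices within distance $k$ of an edge now form a tree. This tree, with the edge marked, is determined by the views $V_k$ of the two endpoints. To see this, note that for an edge $uv$, the branch of depth $t$ at $u$ away from $v$ is determined by $V_t(u)$ and $V_{t-1}(v)$. One removes a copy of $V_{t-1}(v)$ from the multiset in $V_t(u)$ and applies induction to the remaining neighbors. Consequently, all root edges in both graphs have isomorphic $k$-neighborhoods.

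**Step 3. Realization by sets of components.** Let $\mathcal G$ be either graph. Attach small dummy vertices of degree one until every large vertex has degree $D$. Independently for each large vertex $y$, draw a uniform bijection $\pi_y$ from its neighbors to $\mathbb Z_D$.

Form a cover $\mathcal G'$ with vertices $(v,s)$, $s\in\mathbb Z_D$, by joining $(y,s)$ to $(x,s+\pi_y(x))$ for each edge $xy$. Give the small vertex $(x,i)$ color $i$. Every large vertex of $\mathcal G'$ has exactly one neighbor of each color.

Consider a connected piece of $\mathcal G'$, with set of large vertices $L$. Let $(e_y)_{y\in L}$ be the standard basis of $\mathbb F_2^L$, and fix $y_0\in L$. The neighborhoods of the vertices of color $i$ partition $L$ into blocks. Let $U_i\subset\mathbb F_2^L$ consist of the vectors with an even number of ones in every such block. Consider all tuples

$$(u_i)_{i\in\mathbb Z_D}\in\prod_iU_i\quad\text{such that}\quad e_{y_0}+\sum_iu_i=e_y\ \text{ for some }y\in L.$$

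The zero tuple is one of them. Regard such a tuple as the set of $D$ components $\{(i,u_i):i\in\mathbb Z_D\}$, lying over $y$. Its subset without $(i,u_i)$ is declared to lie over the neighbor $x$ of $y$ that has color $i$.

A tuple containing this subset must arise by adding $e_y+e_{y'}$ to $u_i$ for some $y'\in L$. This vector belongs to $U_i$ exactly when $y'$ is adjacent to $x$. Thus the assignment is well defined, and the inclusion graph of these sets is a finite cover of the piece.

Take disjoint copies, with new components for each copy, so that every piece is covered the same number of times. Only finitely many choices of the bijections are possible, so this number can be chosen independently of them. Remove the sets over dummy vertices. Add isolated sets made of new components, so that the number of sets of each size is the same for $\mathcal G_1$ and $\mathcal G_2$. Give every set the same posterior mass, which is used below as the unit of flow.

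Finally, map the components by a uniformly random injection into one sufficiently large finite set $\Theta$. For each graph, this defines a random exchangeable posterior. Its graph consists of a cover of $\mathcal G$ and isolated vertices. The mass of each vertex and the posterior of the number of components are the same in all cases.

**Step 4. Component values are uninformative.** Fix a root edge of $\mathcal G$ and choose uniformly an edge lying over it. Its $k$-neighborhood is a copy of the tree from Step 2.

Distinct large vertices of this tree use independent bijections $\pi_y$. The coloring of its small vertices is therefore uniform among colorings in which the neighbors of every large vertex have distinct colors.

The colored tree determines the sets in the neighborhood up to a renaming of components. To verify this, let $y^0,x^1,y^1,\ldots,x^l,y^l$ be the image in $\mathcal G'$ of the path between two large sets. Their $i$th coordinates differ by

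$$\sum_{t:\ x^t\text{ has color }i}\big(e_{y^{t-1}}+e_{y^t}\big).$$

The $y^t$ are distinct by the girth condition, and consecutive $x^t$ have different colors. No terms cancel. The two sets thus share their component of color $i$ exactly when the path has no vertex of that color. Each small set is a neighboring large set with the component of its own color removed.

After the random injection, the information available to a rule of depth $k$ therefore has the same distribution for every root edge of either graph. The expected flow assigned to the chosen edge is one common number $a$.

**Step 5. Conclusion.** Each vertex over $R_1$ in $\mathcal G_1$ has unit mass and meets $\tau$ edges over root edges. Averaging its flow constraint gives $a\le1/\tau$.

Now consider $\mathcal G_2$, and let $n_0$ be the number of sets over $R_1$. The edges over root edges form a matching of size $n_0$, so $A^\star\ge n_0$. Their expected total flow is at most $n_0/\tau$. Every other edge has an endpoint over a non-root cluster. The total mass of these endpoints is at most

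$$2n_0\sum_{l\ge1}(k/\tau)^l\le4kn_0/\tau .$$

The expected total flow is thus at most $5kn_0/\tau\le15kD^{-1/k}n_0$. Some realization of the random posterior satisfies the same bound. $\square$

### A.4 Proof of Theorem 3

For a reversible kernel $P$, let $\mathcal E_P(h)=\langle h,(I-P)h\rangle$. We use the standard variational formula for centered $g\in L^2$ (Kipnis & Varadhan (1986), Caracciolo et al. (1990)), in which both sides may be infinite:

$$v(g,P)+\|g\|^2=2\sup_{h\in L^2}\{2\langle g,h\rangle-\mathcal E_P(h)\}. \tag{13}$$

If $\phi_m$ denotes the flow in (1) between sizes $m$ and $m+1$, then

$$\mathcal E_K(h)=\frac12\sum_m\int\big(h(y)-h(x)\big)^2\phi_m .$$

The function $\bar h$ depends only on $m$, so $\mathcal E_{K'}(\bar h)\le\kappa^{-1}\mathcal E_K(\bar h)$.

Put $u=Wh-\bar h$ and $s^2=\|h\|^2-\|Wh\|^2=\|h-\bar h\|^2-\|u\|^2$. By (5), $\|u\|\le rs/\sqrt{1-r^2}$. Also,

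$$\mathcal E_{WKW}(h)=s^2+\mathcal E_K(Wh),$$

and the same identity holds for $K'$.

The square root of a Dirichlet form is a seminorm bounded by $\sqrt2\|\cdot\|$. With $\eta=\sqrt8\,r/\sqrt{1-r^2}$, it follows that

$$\sqrt{\mathcal E_{K'}(Wh)}\le\kappa^{-1/2}\sqrt{\mathcal E_K(\bar h)}+\sqrt2\|u\|\le\kappa^{-1/2}\Big(\sqrt{\mathcal E_K(Wh)}+\eta s\Big).$$

The triangle inequality in $\mathbb R^2$ now gives

$$\sqrt{\mathcal E_{WK'W}(h)}\le\kappa^{-1/2}\Big(\sqrt{\mathcal E_{WKW}(h)}+\eta s\Big)\le\kappa^{-1/2}(1+\eta)\sqrt{\mathcal E_{WKW}(h)} .$$

Substituting into (13) and rescaling $h$ proves the theorem.

For the indicator in (6), $Wg=g$ and $\mathcal E_{WKW}(g)=A(b,d)/2$. Restricting the supremum in (13) to multiples of $g$ gives (6). If $r=0$ and only two sizes have positive mass, $g$ is an eigenfunction of $WKW$, so this restriction loses nothing. $\square$

### A.5 Proof of Proposition 2

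Let $S_0$ be the true index set and let $p_n=\Pi(m+1|Y)$. For $l\in S_0$, the ratio $n^{-1}\log B_l$ converges in probability to a positive constant. For $l\notin S_0$, the variable $(\psi_l'Y)^2/n$ is $\chi^2_1$, so

$$(1+n)^{-1/2}\le B_l=O_P(n^{-1/2}).$$

It follows from (7) that $c(S_0)\to0$ in probability. It also follows that the sets of size $m$ or $m+1$ that do not contain $S_0$ have total posterior mass $o_P(p_n)$. In addition,

$$\Pi(S_0|Y)\,c(S_0)=\frac1D\sum_{l\notin S_0}\Pi(S_0\cup\{l\}|Y)=(1+o_P(1))\frac{p_n}D .$$

By (3),

$$A_1=\sum_{|S|=m}\Pi(S|Y)\min\{1,c(S)\}=(1+o_P(1))\,p_n/D .$$

For every state $y$ of size $m+1$ whose index set contains $S_0$, we have $w_2(y)\ge1/(Dc(S_0))$. This exceeds one with probability tending to one. Applying (3) again gives

$$(1+o_P(1))\,p_n\le A_2\le A^\star\le p_n ,$$

and both limits follow. $\square$
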